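# CLIPPING WITHOUT SCORES: SHORT PROOFS OF THE FLOWSRL TRUST REGION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FlowSRL fine-tunes a flow model on regression targets that are clipped to a ball around the pretrained velocity. Its guarantee has two parts: the learned velocity stays in a trust region throughout training, and the output distribution therefore stays close to the pretrained one in both directions of the KL divergence. In this note, we give simpler proofs of both parts at full strength. The first follows from the sign of a single scalar derivative. For the second, where most of the original work lies, we prove one inequality along the line through the two velocity fields and use it twice. The argument needs no score estimates, continuity equations or integration by parts, and it improves the constants.

## 1 INTRODUCTION

Reward fine-tuning can move a flow model far from its pretrained state. FlowSRL (Anonymous, 2026) counters this with *deviation clipping*, which projects every regression target into a ball around the pretrained velocity. The main theorem of that paper (its Theorem 1, restated as its Theorem 2) confines the policy to an explicit ball at every training time. A companion result (its Theorem 3) carries this guarantee from velocities to samples, in the form of a two-sided KL bound.

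The two original proofs differ greatly in weight. The velocity bound uses conditional Jensen's inequality, variation of constants and an estimate of a vector-valued integral. It is already short, and our saving there is small. The KL bound differentiates the divergence along two continuity equations. This introduces the scores of both flows, which must then be controlled through inverse Jacobians, with the reference score evaluated away from its own trajectories.

We show that the scores can be avoided. Running two flows from the same *data* point back to noise bounds their log-likelihood ratio, up to one term that is linear in the velocity difference. Pushing the velocity slightly in the opposite direction flips the sign of that term. Since a KL divergence cannot be negative, the term cannot be large.

**Contributions.** *(i)* We prove the invariant trust region from one monotone scalar function, without solving the training dynamics. *(ii)* We prove the two-sided KL bound from the change-of-variables formula, one application of Grönwall's inequality, and $D_{\mathrm{KL}}\ge0$. *(iii)* The same proof lowers both constants in that bound and gives the optimal quadratic coefficient.

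## 2 BACKGROUND

**Flows and their densities.** We fix a prompt and work in $\mathbb R^D$, with data at $t=0$ and noise at $t=1$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|=\|\cdot\|_2/\sqrt D$ for the RMS norm, and $\gamma$ for the standard Gaussian density.

Call a velocity field $\mathbf v(\mathbf x,t)$ *regular* if it is continuous and has a bounded, continuous spatial Jacobian. The ODE $\dot{\mathbf x}_t=\mathbf v(\mathbf x_t,t)$ then defines a $C^1$ diffeomorphism $\mathbf x_0\mapsto\mathbf x_1$. Let $p_{\mathbf v}$ be the density of $\mathbf x_0$ when $\mathbf x_1\sim\gamma$. The classical change-of-variables formula (Liouville's formula; see Chen et al., 2018) states that, along every trajectory,

$$\log p_{\mathbf v}(\mathbf x_0)=\log\gamma(\mathbf x_1)+\int_0^1\operatorname{div}\mathbf v(\mathbf x_t,t)\,\mathrm dt. \tag{1}$$

**Deviation clipping.** Let $\mathbf v^{\mathrm{ref}}$ be the pretrained velocity, $\rho>0$ the clip radius and $\lambda\ge0$ the weight of the reference penalty. At training time $s\ge0$, FlowSRL replaces a random raw target $Y_s$ by

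$$C_s=\mathbf v^{\mathrm{ref}}+\frac{Y_s-\mathbf v^{\mathrm{ref}}}{\max\{1,\|Y_s-\mathbf v^{\mathrm{ref}}\|/\rho\}},\qquad\text{so that}\qquad\|C_s-\mathbf v^{\mathrm{ref}}\|\le\rho. \tag{2}$$

We allow any $Y_s$, so the advantage and the baseline play no role. The idealized training dynamics of Anonymous (2026) are

$$\partial_s\mathbf v_s=\mathbb E[C_s\mid\mathbf x,t]-\mathbf v_s-\lambda(\mathbf v_s-\mathbf v^{\mathrm{ref}}),\qquad\mathbf v_0=\mathbf v^{\mathrm{ref}}. \tag{3}$$

By a solution we mean that, at each input $(\mathbf x,t)$, the map $s\mapsto\mathbf v_s(\mathbf x,t)$ is locally absolutely continuous and satisfies the differential equation for almost every $s$.

## 3 THE TRUST REGION: FROM VELOCITIES TO SAMPLES

We first bound the velocity (Section 3.1) and then the output distribution (Section 3.2). Complete proofs are in Section B, and earlier work is discussed in Section A.

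### 3.1 Confining the Velocity

A ball is an intersection of half-spaces, so it is enough to follow the policy in one direction at a time. In each direction, clipping makes a rescaled distance to the boundary nondecreasing.

**Theorem 1** (Invariant trust region, proof in Section B.1)**.** *Let $\kappa=1+\lambda$ and $R=\rho/\kappa$. Every solution of Equation (3) satisfies, for all $s\ge0$,*

$$\sup_{\mathbf x,t}\|\mathbf v_s(\mathbf x,t)-\mathbf v^{\mathrm{ref}}(\mathbf x,t)\|\le R_s:=R(1-e^{-\kappa s})\le R.$$

### 3.2 Confining the Output Distribution

The passage to samples concerns any two velocity fields and does not involve training.

**Theorem 2** (Two-sided KL bound, proof in Section B.2)**.** *Let $\mathbf v$ and $\mathbf w$ be regular fields that are $L$-Lipschitz in $\mathbf x$ and whose divergences are $H$-Lipschitz in $\mathbf x$, both in the Euclidean norm. Suppose that $\|\mathbf v-\mathbf w\|_2\le\varepsilon$ everywhere, and set $\Lambda=\int_0^1e^{Lu}\,\mathrm du$. Then*

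$$\max\big\{D_{\mathrm{KL}}(p_{\mathbf v}\|p_{\mathbf w}),\,D_{\mathrm{KL}}(p_{\mathbf w}\|p_{\mathbf v})\big\}\le\Lambda\big(2\sqrt D+H\big)\varepsilon+\tfrac12\Lambda^2\varepsilon^2. \tag{4}$$

**Recovering the original statement.** Anonymous (2026) assume that both fields are sufficiently smooth, with $\|\nabla_{\mathbf x}\mathbf v\|_{\mathrm{op}}\le L$ and $\|\nabla_{\mathbf x}\operatorname{div}\mathbf v\|_2\le H$. These bounds imply our Lipschitz hypotheses. Their conclusion is the bound $e^L(2\sqrt D+H)\varepsilon+\frac12e^{3L}\varepsilon^2$, which follows from Equation (4) because $\Lambda\le e^L$.

**The full guarantee.** Whenever $\mathbf v_s$ and $\mathbf v^{\mathrm{ref}}$ have this regularity, Theorem 1 lets us take $\varepsilon=\sqrt D R_s$ in Theorem 2. Both KL divergences between the policy and the pretrained model are then at most

$$\Lambda\big(2D+H\sqrt D\big)R_s+\tfrac D2\Lambda^2R_s^2.$$

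## 4 CONCLUSIONS

We have reproved both parts of the FlowSRL guarantee. The velocity bound is a monotonicity statement. The KL bound is a comparison of two trajectories, with nonnegativity of the divergence doing the work previously done by score estimates. Like the originals, the results concern idealized training and exact ODE sampling, and they assume the smoothness constants $L$ and $H$.

## AI USE STATEMENT

This note, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

# Appendix

## A RELATED WORK

The statements proved here are due to Anonymous (2026), apart from the improved constants. We review the closest proofs and the origins of our ingredients.

**Invariant sets.** Testing a linear system against supporting half-spaces is standard in reachability analysis (Girard & Le Guernic, 2008). Our proof of Theorem 1 applies that device with the same integrating factor that underlies the original proof. We claim no new technique for this part.

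**KL bounds for deterministic flows.** Albergo et al. (2025, Lemma 21) express the time derivative of the KL divergence as the expected inner product of a velocity difference and a score difference. Su et al. (2025) and Anonymous (2026) start from this identity and estimate the scores. Huang et al. (2027, Section 5.4) also pass through the score difference, and obtain sharp exponents in both KL directions for Hölder divergences. Su et al. and Huang et al. treat mean-square velocity errors, which we do not address. For the uniform error that clipping provides, we need neither the identity nor the scores.

**Comparing trajectories.** Stability of ODE trajectories is the usual route to Wasserstein bounds for flows (Benton et al., 2023). Wang et al. (2025) combine Grönwall's inequality with a change of variables to bound the KL divergence of a guided flow, controlling a log-determinant through its gradient. The first half of our proof of Theorem 2 is in this spirit.

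**Nonnegativity as an estimate.** Polyanskiy & Wu (2016, Proposition 1) use $D_{\mathrm{KL}}\ge0$ to turn a pointwise comparison of log-densities into an entropy bound, assuming scores of linear growth. Their argument suggested ours. Our limiting step is a form of the classical fact that the KL divergence has zero first variation at its minimum. What we add is to apply nonnegativity to an extrapolated velocity field, so that the trajectory estimate bounds its own remaining term. We are not aware of an earlier proof of this bound along these lines.

## B PROOFS AND DERIVATIONS

Section B.1 proves Theorem 1 and Section B.2 proves Theorem 2. The two proofs are independent, and neither uses a result of Anonymous (2026).

### B.1 Theorem: A monotone scalar keeps the policy in the trust region

Fix an input $(\mathbf x,t)$ and write $\delta_s=\mathbf v_s(\mathbf x,t)-\mathbf v^{\mathrm{ref}}(\mathbf x,t)$. Let $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/D$ be the inner product of the RMS norm.

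*Proof of Theorem 1.* For a fixed $\mathbf u$ with $\|\mathbf u\|=1$, Equations (3) and (2) give, for almost every $s$,

$$\frac{\mathrm d}{\mathrm ds}\Big[e^{\kappa s}\big(R-\langle\mathbf u,\delta_s\rangle\big)\Big]=e^{\kappa s}\,\mathbb E\big[\rho-\langle\mathbf u,C_s-\mathbf v^{\mathrm{ref}}\rangle\mid\mathbf x,t\big]\ge0.$$

The bracket on the left starts at $R$, so $\langle\mathbf u,\delta_s\rangle\le R(1-e^{-\kappa s})$ for all $s\ge0$. Take the supremum over $\mathbf u$ and $(\mathbf x,t)$. □

The bound is attained when $C_s-\mathbf v^{\mathrm{ref}}$ is a constant vector of RMS norm $\rho$.

### B.2 Theorem: One inequality, used twice, bounds both KL divergences

We work along the line through the two fields. For $\alpha\in\mathbb R$, set

$$\mathbf w_\alpha=(1-\alpha)\mathbf v+\alpha\mathbf w,\qquad H_\alpha=\big(|1-\alpha|+|\alpha|\big)H.$$

The field $\mathbf w_\alpha$ is regular, lies within $|\alpha|\varepsilon$ of $\mathbf v$, and has $H_\alpha$-Lipschitz divergence. Note that $H_0=H_1=H$.

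*Proof of Theorem 2.* Let $\mathbf x_t$ be the trajectory of $\mathbf v$ with $\mathbf x_1\sim\gamma$, so that $\mathbf x_0\sim p_{\mathbf v}$. Let $\mathbf y_t$ be the trajectory of $\mathbf w_\alpha$ with $\mathbf y_0=\mathbf x_0$. Adding and subtracting $\mathbf v(\mathbf y_t,t)$ shows that $\|\dot{\mathbf x}_t-\dot{\mathbf y}_t\|_2\le L\|\mathbf x_t-\mathbf y_t\|_2+|\alpha|\varepsilon$. By Grönwall's inequality,

$$\|\mathbf x_t-\mathbf y_t\|_2\le|\alpha|\varepsilon\int_0^te^{Lu}\,\mathrm du\le|\alpha|\Lambda\varepsilon\,t. \tag{5}$$

Now apply Equation (1) to both trajectories and subtract, using $\mathbf v=\mathbf w_\alpha+\alpha(\mathbf v-\mathbf w)$:

$$\begin{aligned}\log\frac{p_{\mathbf v}(\mathbf x_0)}{p_{\mathbf w_\alpha}(\mathbf x_0)}={}&\alpha\int_0^1\operatorname{div}(\mathbf v-\mathbf w)(\mathbf x_t,t)\,\mathrm dt+\frac{\|\mathbf y_1\|_2^2-\|\mathbf x_1\|_2^2}{2}\\&+\int_0^1\big[\operatorname{div}\mathbf w_\alpha(\mathbf x_t,t)-\operatorname{div}\mathbf w_\alpha(\mathbf y_t,t)\big]\,\mathrm dt.\end{aligned}$$

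The first integral does not depend on $\alpha$ and is at most $2DL$ in absolute value. Call its expectation $I$. By Equation (5), the second term is at most $|\alpha|\Lambda\varepsilon\|\mathbf x_1\|_2+\frac12\alpha^2\Lambda^2\varepsilon^2$ in absolute value, and the third is at most $\frac12|\alpha|\Lambda\varepsilon H_\alpha$. Taking expectations, with $\mathbb E\|\mathbf x_1\|_2\le\sqrt D$, we obtain

$$0\le D_{\mathrm{KL}}(p_{\mathbf v}\|p_{\mathbf w_\alpha})\le\alpha I+|\alpha|\Lambda\varepsilon\big(\sqrt D+\tfrac12H_\alpha\big)+\tfrac12\alpha^2\Lambda^2\varepsilon^2\qquad\text{for all }\alpha\in\mathbb R. \tag{6}$$

We use this twice. Taking $\alpha<0$, dividing by $|\alpha|$ and letting $\alpha\uparrow0$ gives

$$I\le\Lambda\varepsilon\big(\sqrt D+\tfrac12H\big).$$

Taking $\alpha=1$ and inserting this bound on $I$ gives

$$D_{\mathrm{KL}}(p_{\mathbf v}\|p_{\mathbf w})\le\Lambda\big(2\sqrt D+H\big)\varepsilon+\tfrac12\Lambda^2\varepsilon^2.$$

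The hypotheses are symmetric in $\mathbf v$ and $\mathbf w$, so the reverse divergence obeys the same bound. □

We close with two remarks. First, the limit $\alpha\uparrow0$ is taken only in the explicit right-hand side of Equation (6). No density is differentiated, no limit is exchanged with an expectation, and no boundary term arises.

Second, the quadratic coefficient in Equation (4) is optimal. Take $\mathbf v=L\mathbf x$ and $\mathbf w=L\mathbf x+\varepsilon\mathbf e$ with $\|\mathbf e\|_2=1$, so that $H=0$. The output distributions are $\mathcal N(\mathbf 0,e^{-2L}\mathbf I)$ and $\mathcal N(-e^{-L}\Lambda\varepsilon\mathbf e,e^{-2L}\mathbf I)$, and both KL divergences equal $\frac12\Lambda^2\varepsilon^2$. Letting $\varepsilon\to\infty$ rules out any smaller coefficient.
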